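\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\polylog}{\operatorname{polylog}}
\newcommand{\Sum}{\operatorname{sum}}

\title{Nearly Gaussian accuracy for private counting queries\\
in polynomial time from $O(\log d)$ random bits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How accurately can $d$ counting queries be answered by an efficient, differentially private mechanism that tosses only $O(\log d)$ coins? Ghentiyala \cite{Ghe} obtained error about $d^{3/2}/\eps$, and Ghentiyala, Kamath, Kumar and Manurangsi \cite{GKKM} lowered this to $O(d\log d/\eps)$. With unlimited randomness the optimal error is $\Theta(\sqrt{d\log(1/\delta)}/\eps)$.

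We close the gap in the exponent. For every constant $\eta>0$ we give a uniform, expected polynomial time, $(\eps,\delta)$-differentially private mechanism that uses $O(\log d)$ random bits in expectation and has error $O(d^{1/2+\eta}\sqrt{\log(1/\delta)}/\eps)$ on datasets with $\poly(d)$ rows. The bound on the number of bits holds however small $\delta$ is. We show that this is impossible for mechanisms that, like the earlier ones, see the dataset only through the true answers. For datasets of unbounded size we use $O(\log(d/\delta))$ bits. One ingredient is an efficient purely private mechanism with optimal error $O(d/\eps)$ and $\log_2 d+O(1)$ expected random bits, which removes the logarithmic loss in \cite{GKKM}.
\end{abstract}

\section{Introduction}

A differentially private mechanism \cite{DMNS} publishes statistics whose distribution barely changes when one person joins or leaves the dataset. Useful mechanisms of this kind must be randomized, and in deployments as large as the US census the supply of random bits has become a concern \cite{GL}.

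Canonne, Su and Vadhan \cite{CSV} proposed treating these bits as a resource. Their test case was the release of $d$ counting queries, that is, of the sum of a dataset whose rows lie in $\{0,1\}^d$. They showed that $\log_2 d+O(1)$ expected bits suffice for error polynomial in $d$, and that $\log_2 d-O(1)$ are necessary for nontrivial accuracy when $\eps,\delta\le 1/\poly(d)$. Ghentiyala \cite{Ghe} attained almost the same tradeoff between randomness and error in polynomial time. Kalinin and Pagh \cite{KP} gave a practical variant that separates public from secret bits. Most recently, \cite{GKKM} showed that under pure differential privacy $O(\log d)$ bits suffice for the optimal error $O(d/\eps)$, and for error $O(d\log d/\eps)$ in polynomial time.

The reason to allow $\delta>0$ is that the optimal error then falls from $\Theta(d/\eps)$ \cite{HT,SU} to $\Theta(\sqrt{d\log(1/\delta)}/\eps)$ in the usual range of parameters \cite{SU,DK}. None of the mechanisms above keeps this square root saving once it is restricted to logarithmically many bits. We give an efficient mechanism that keeps it, up to an arbitrarily small power of $d$.

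\subsection{Our results}

We write $R(\cM)$ for the expected number of random bits used by $\cM$ on its worst input, and $n$ for the number of rows. Logarithms are binary. Formal definitions are in Section~\ref{sec:prelim}.

\subsubsection{Approximate differential privacy}

Here is the theorem that we improve, followed by ours.

\begin{theorem}[\cite{Ghe}]\label{thm:old}
For $d,s\in\mathbb N$, $\eps>0$ and $\delta\le e^{-\eps/2}$, there is an expected polynomial time $(\eps,\delta)$-DP mechanism $\cM$ that is $(\alpha,0)$-accurate, where
\[
R(\cM)=O\Big(\frac ds\polylog\frac{d\log(1/\delta)}{\eps}+\log s\Big),\qquad
\alpha=O\Big(\frac{s\sqrt{d\log d\log(1/\delta)}}{\eps}\Big).
\]
\end{theorem}

\begin{theorem}\label{thm:approx}
Fix a constant $\eta>0$. Let $d\ge2$, $\eps\in(0,1]$, $\delta,\beta\in(0,1/2]$ and $N\in\{1,2,\dots\}\cup\{\infty\}$, and put
\[
\Lambda=\log\frac{d\cdot\min\{N,1/\delta\}}{\beta}.
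\]
There is an $(\eps,\delta)$-DP mechanism $\cM:(\{0,1\}^d)^*\to\R^d$ with expected running time $\poly(n,d,\Lambda,\log\frac1\eps)$ that is $(\alpha,\beta)$-accurate on datasets of at most $N$ rows, where
\[
R(\cM)=O(\Lambda),\qquad
\alpha=O\Big(d^{\eta}\Lambda^{5/2}\cdot\frac{\sqrt{d\log(1/\delta)}}{\eps}\Big).
\]
In particular, if $N,1/\beta\le\poly(d)$, then for every $\eps$ and $\delta$ as above one can achieve
\[
R(\cM)=O(\log d),\qquad \alpha=O\Big(\frac{d^{1/2+\eta}\sqrt{\log(1/\delta)}}{\eps}\Big).
\]
\end{theorem}

For each $\eta$ the mechanism is a single Turing machine. It needs no advice, free public randomness or cryptographic assumption. Privacy and the bound on $R(\cM)$ hold for all datasets; only accuracy refers to $N$. Suppressing $\eps$, $\delta$ and logarithmic factors, with $O(\log d)$ bits the error drops from $d^{3/2}$ in \cite{Ghe} and $d$ in \cite{GKKM} to $d^{1/2+\eta}$. At this last error, Theorem~\ref{thm:old} spends about $d^{1-\eta}$ bits.

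The term $\min\{N,1/\delta\}$ is explained by Theorem~\ref{thm:lower}. That theorem gives
\[
R(\cM)\ge\Omega\big(\min\{\log(\eps/\delta),\ d/(\eps\alpha)\}\big)-O(1)
\]
in two situations. The first is $N=\infty$, so there the dependence on $\delta$ cannot be removed. The second is when $\cM$ depends only on the sum of the dataset, as the mechanisms of \cite{CSV,Ghe,KP,GKKM} do; then the bound already applies with $N=O(d/\eps)$. For instance, let $\eps=1$, $N=d^2$, $\delta=2^{-d^{0.1}}$ and $\alpha=d^{0.6}$. Every mechanism that depends only on the sum needs $\Omega(d^{0.1})$ bits, whatever its running time. Ours uses $O(\log d)$.

When $N\le1/\delta$, the proof also shows that only $\log\log(1/\delta)+\log\log(d/\beta)+O(1)$ of the expected bits must be secret. Privacy holds for every fixing of the others.

We do not reach the optimal error exactly, and our constants grow very quickly as $\eta\to0$. Also, Theorem~\ref{thm:old} is accurate with probability one. To get the same from Theorem~\ref{thm:approx}, take $N=\infty$ and $\beta=\delta$, and replace an inaccurate output by the true sum. This moves each output distribution by at most $\delta$ in total variation. The result is therefore $(\eps,5\delta)$-DP and $(\alpha,0)$-accurate on all datasets, with $O(\log(d/\delta))$ bits.

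\subsubsection{Pure differential privacy}

With about $\log d$ bits, the purely private mechanisms of \cite{CSV,Ghe} have error about $d^2/\eps$. The best previous result is the following.

\begin{theorem}[\cite{GKKM}]
There is an $\eps$-DP mechanism with $R(\cM)=O(\log d)$ and expected $\ell_\infty$ error $O(d/\eps)$. For $\eps<\log d$ there is an efficient one with $R(\cM)=O(\log d)$ and expected error $O(d\log d/\eps)$.
\end{theorem}

\begin{theorem}\label{thm:pure}
For $d\ge1$ and $\eps>0$, there is an $\eps$-DP mechanism $\cM$ running in expected polynomial time with $R(\cM)\le\log d+O(1)$ that, for every $\beta\in(0,1]$, is $(\alpha,\beta)$-accurate on all datasets with
\[
\alpha=O\Big(\frac{d+\log(1/\beta)}{\eps}\Big).
\]
\end{theorem}

This removes the gap in error between the two mechanisms of \cite{GKKM}. We need it for Theorem~\ref{thm:approx}, where it matters that $\log(1/\beta)$ is added to the dimension and not multiplied by it.

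\subsection{Technique}

If the sum is rounded to a randomly shifted grid of side $L$, as in \cite{Ghe}, one new row $v$ changes the result with probability about $\|v\|_1/L$. This suggests a barrier at $L\approx d$. The spherical cubes of Kindler, O'Donnell, Rao and Wigderson \cite{KORW} replace $\|v\|_1$ by $\|v\|_2\le\sqrt d$, and were used for that purpose in replicable estimation \cite{HIKLY}. That rounding procedure, however, takes exponential time and far too much randomness. We get around this in three steps.

\paragraph{Rounding the confidences.}
We use spherical cubes only in constant dimension. Our version reports a rounded point together with a smooth \emph{confidence} in $[0,1]$, and the point cannot change while the confidence is positive. Suppose we can round blocks of some length. To round $m$ such blocks jointly, try $K=O(\log m)$ seeds on each, so that each block probably has an attempt of confidence $1$. We must pick one good attempt per block in a stable way. We do so by applying a spherical cube to the vector of $mK$ confidences. The block length grows by a factor $m$, the sensitivity by $O(\sqrt m\log^2m)$, and the seed by a constant number of bits, because the $K$ seeds come from an expander walk. Recycling a seed along a tree in this way follows \cite{INW}. A different recursion, giving lattice tiles of nearly optimal surface area, appears in \cite{NR}.

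\paragraph{Reducing to pure privacy.}
We stop the recursion when $k=\log(1/\delta)$ blocks remain. Their confidences have sensitivity about $\sqrt{d/k}/L$. Theorem~\ref{thm:pure} releases them with error about $(k/\eps)\sqrt{d/k}/L$, except with probability $2^{-k}=\delta$. For $L\approx\sqrt{dk}/\eps$ this identifies an attempt of large confidence in each block. Its rounded point is the same on neighboring datasets, so it can be published, as in propose-test-release \cite{DL}.

\paragraph{Removing the dependence on $\delta$.}
The sensitivity bound holds for each row with high probability over the seed, and making the failure probability $\delta$ costs $\log(1/\delta)$ bits. A seed of $O(\log(Nd))$ bits is good for the rows actually present, but some row that might be added will be bad for it. We therefore shrink every row that moves the confidences too quickly. Which rows these are depends on the sum, which in turn depends on the shrinking. We resolve this by shrinking one level of the tree at a time. The relevant norms vary slowly, like the local norms of a self-concordant function \cite{NN94}, and this makes the process stable for every seed. Stable outlier filters were used for other private estimation problems in \cite{TCKMS,BHS,DHK}.

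\section{Preliminaries}\label{sec:prelim}

We write $\lfloor\cdot\rfloor_a$ for rounding down to a multiple of $a$, $\partial_v$ for the derivative in direction $v$, and $\|X\|_{L^r}=(\E|X|^r)^{1/r}$. By decreasing $\eps,\delta,\beta$ by at most a factor of two, we assume that they are powers of two.

\subsection{Differential privacy and randomness complexity}

A dataset is a finite sequence $x$ of rows in $\{0,1\}^d$, and $\Sum(x)$ is their sum. Two datasets are \emph{neighbors} if one arises from the other by inserting a row. A mechanism $\cM$ is $(\eps,\delta)$-DP if
\[
\Pr[\cM(x)\in A]\le e^\eps\Pr[\cM(x')\in A]+\delta
\]
for all neighbors $x,x'$ and events $A$, and $\eps$-DP if this holds with $\delta=0$. It is $(\alpha,\beta)$-\emph{accurate} on $x$ if $\Pr[\|\cM(x)-\Sum(x)\|_\infty>\alpha]\le\beta$. Following \cite{CSV}, $R(\cM)$ is the supremum over $x$ of the expected number of fair bits read on input $x$.

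\subsection{Sampling}

We use three standard facts.

\begin{lemma}[Expander walks \cite{AKS}; see \cite{Vad}]\label{lem:hit}
There is an absolute constant $c>0$ and, for all $t,K$, a polynomial time map from $t+O(K)$ random bits to $K$ strings in $\{0,1\}^t$ with the following properties. Each string is uniform, and any set of density at least $1/200$ is missed by all of them with probability at most $2^{-cK}$.
\end{lemma}

\begin{lemma}[Small-bias spaces \cite{NN93,AGHP}]\label{lem:bias}
From $O(pb+\log W)$ random bits one can generate $W$ strings in $\{0,1\}^b$, each in time $\poly(p,b,\log W)$, so that any $j\le p$ of them take any prescribed values with probability between $\frac12\cdot2^{-jb}$ and $2\cdot2^{-jb}$.
\end{lemma}

\begin{lemma}[\cite{KY}; see the appendix of \cite{Ghe}]\label{lem:KY}
A distribution given by a finite list of rational probabilities can be sampled exactly, in expected polynomial time, with $H+O(1)$ expected bits, where $H$ is its entropy.
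\end{lemma}

\subsection{Smooth spherical cubes}

The next lemma is a smooth variant of the rounding in \cite{KORW}. We prove it in Appendix~\ref{app:cube} and use it for a single constant value of $M$.

\begin{lemma}\label{lem:cube}
For every $M\ge2$ there are positive integers $b,C_0$ depending on $M$, and a positive integer $\Gamma=O(\log M)$, with the following property. Each $\rho\in\{0,1\}^b$ determines a locally finite set of labels $y\in\Q^M$ and $C^2$ functions $G_{\rho,y}:\R^M\to[0,1]$ with pairwise disjoint supports. Writing $G_\rho=\sum_yG_{\rho,y}$, for all $z,v\in\R^M$:
\begin{enumerate}
\item $G_{\rho,y}$ is supported in $y+[-1/3,1/3]^M$;
\item $\Pr_\rho[G_\rho(z)=1]\ge1/50$ for uniform $\rho$;
\item $|\partial_iG_\rho(z)|\le\Gamma$ and $\E_\rho(\partial_vG_\rho(z))^2\le\Gamma^2\|v\|_2^2$;
\item $\sum_{i,j}|\partial_i\partial_jG_\rho(z)|\le C_0$.
\end{enumerate}
For fixed $M$ and rational $z$ of bit length $t$, one can compute in time $\poly(t)$ the values $G_\rho(z)$, $\nabla G_\rho(z)$ and the label $y$ with $G_{\rho,y}(z)>0$, if there is one. These are rational, of bit length $O(t)$.
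\end{lemma}

\section{Approximate differential privacy}\label{sec:approx}

This section proves Theorem~\ref{thm:approx}. We may take $\eta$ rational, and constants in $O(\cdot)$ may depend on it. Let $k=\log(1/\delta)$.

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
If $k>d$, the mechanism of Theorem~\ref{thm:pure} meets all the claimed bounds. If $k\le d$, as we assume from now on, apply Lemmas~\ref{lem:privacy}, \ref{lem:complexity} and~\ref{lem:accuracy} with $\eta/2$ in place of $\eta$. For the last assertion of the theorem, decrease $\eta$ once more to absorb $\Lambda^{5/2}$.
\end{proof}

\subsection{The rounding tree}

For an integer $m$, let $K=\lceil c^{-1}\log(2m)\rceil$ and $M=mK$. Take $b,C_0,\Gamma$ from Lemma~\ref{lem:cube} and put $B=4K\Gamma\lceil\sqrt m\rceil$. Then $B$ is at most an absolute constant times $\sqrt m\log^2m$. Fix a constant $m\ge16$ so large that
\[
K\le m\qquad\text{and}\qquad B\le m^{1/2+\eta}.
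\]
Let $p\ge m$ be an integer, chosen later.

The \emph{level $\ell$ blocks} are the consecutive intervals of $m^\ell$ coordinates, numbered $0,1,2,\dots$. The level $0$ \emph{seed} is empty. For $\ell\ge1$, a level $\ell$ seed is a pair $\sigma=(\sigma',\sigma'')$. The part $\sigma'$ generates $K$ seeds of level $\ell-1$ by Lemma~\ref{lem:hit}. The part $\sigma''$ generates $\rho_0,\dots,\rho_{m^p-1}\in\{0,1\}^b$ by Lemma~\ref{lem:bias}. A level $\ell$ seed thus has $O(p\ell)$ bits.

A \emph{node} $u$ consists of a block and a seed of the same level $\ell$. If $\ell\ge1$, it has $M$ children, one for each of the $m$ sub-blocks and each of the $K$ generated seeds. We define its \emph{confidence} $F_u(z)$ and its \emph{rounding} $Y_u(z)$.

At level $0$, the block is one coordinate $i$, and $F_u(z)=z_i$ merely serves as an input. At level $\ell\ge1$, let $j$ be the number of the block, let $\rho=\rho_{j\bmod m^p}$, and let $\mathbf F(z)\in\R^M$ list the values $F_{u'}(z)$ of the children $u'$. The coordinates of a label $y$ are indexed by the children. If $\ell=1$, every label is \emph{admissible}. If $\ell\ge2$, a label is admissible when each sub-block has a child $u'$ with $y_{u'}>1/2$. Set
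\[
F_u(z)=\sum_{y\text{ admissible}}G_{\rho,y}(\mathbf F(z)).
\]
If $F_u(z)>0$, exactly one $y$ contributes. For $\ell=1$, let $Y_u(z)$ list $y_{u'}$ for the first child $u'$ of each sub-block. For $\ell\ge2$, take in each sub-block the first child with $y_{u'}>1/2$ and concatenate the vectors $Y_{u'}(z)$. If $F_u(z)=0$, then $Y_u(z)$ is undefined.

Near any point, the sum of the admissible $G_{\rho,y}$ coincides with $G_\rho$ or with $0$. So it also obeys the derivative bounds of Lemma~\ref{lem:cube}.

\begin{lemma}\label{lem:round}
Let $u$ have level $\ell\ge1$. On $\{F_u>0\}$, the vector $Y_u(z)$ is defined, locally constant, and within $1/3$ of $z$ in each coordinate of the block. For a fixed block and fixed $z$, a uniform seed gives $F_u(z)=1$ with probability at least $1/200$.
\end{lemma}
\begin{proof}
The contributing label $y$ is locally constant and within $1/3$ of $\mathbf F(z)$ in each coordinate. This proves the first claim for $\ell=1$. For $\ell\ge2$, each selected child has confidence greater than $1/2-1/3$, and induction applies.

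Condition on $\sigma'$, which determines $\mathbf F(z)$. Lemmas~\ref{lem:bias} and~\ref{lem:cube} give $G_\rho(\mathbf F(z))=1$ with probability at least $1/100$. This suffices for $\ell=1$. For $\ell\ge2$, by induction and Lemma~\ref{lem:hit}, each sub-block has a child of confidence $1$ with probability at least $1-m2^{-cK}\ge1/2$ over $\sigma'$. In that case every label within $1/3$ of $\mathbf F(z)$ is admissible.
\end{proof}

The next lemma is where the square root is gained. Its proof splits a vector into an $\ell_1$ part and an $\ell_2$ part, as is familiar from the study of Rademacher sums \cite{Mon}.

\begin{lemma}\label{lem:moment}
Fix $z$, $v$ and a level $\ell$ block. For a uniform seed, the resulting node $u$ satisfies
\[
\|\partial_vF_u(z)\|_{L^{2p}}\le2m\sqrt p\,B^\ell\|v\|_\infty.
\]
\end{lemma}
\begin{proof}
The chain rule writes $\partial_vF_u(z)$ as a sum over paths from $u$ to level $0$. Group the paths by which of the $K$ seeds they choose at each step. There are $K^\ell$ groups, so it suffices to bound the contribution of one group by $2m\sqrt p\,(4\Gamma\sqrt m)^\ell\|v\|_\infty$ in $L^{2p}$.

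Fixing the group singles out one seed $\sigma_i=(\sigma_i',\sigma_i'')$ at each level $i\ge1$. Each $\sigma_i$ is uniform, and $\sigma_{i-1}$ is a function of $\sigma_i'$. The contribution of the group is the top value of the recursion
\[
X_{\{j\}}=v_j,\qquad X_I=\sum_{I'\text{ sub-block of }I}\gamma_{I,I'}X_{I'},
\]
where $\gamma_I\in\R^m$ consists of $m$ partial derivatives of the function applied at block $I$. If $I$ has level $i$, then given $\sigma_i'$, the vector $\gamma_I$ depends only on the string $\rho$ assigned to $I$. It satisfies $\|\gamma_I\|_\infty\le\Gamma$, and $\E\langle\gamma_I,w\rangle^2\le\Gamma^2\|w\|_2^2$ if that string is uniform.

Let $a_i$ be the maximum of $\|X_I\|_{L^{2p}}$ over level $i$ blocks inside the given block. We claim that
\begin{equation}\label{eq:window}
a_{i+j}\le2m\sqrt p\,(2\Gamma\sqrt m)^ja_i\qquad(1\le j\le p,\ i+j\le\ell).
\end{equation}
Since $p\ge m\ge16$, we have $2m\sqrt p\le2^p$, so the claim gives $a_{i+p}\le(4\Gamma\sqrt m)^pa_i$. Using this $\lfloor\ell/p\rfloor$ times, and \eqref{eq:window} for the remaining levels, proves the lemma.

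To prove the claim, fix a block $I$ of level $i+j$. Let $w_0$ list the values $X_{I'}$ of its level $i$ blocks. Let $A_t$ be the linear map of the recursion from level $i+t-1$ to level $i+t$ inside $I$. It increases $\ell_1$ norms by a factor at most $\Gamma$.

Given $w_{t-1}$, divide its entries into families of $m$ siblings. Call a family \emph{heavy} if its squared $\ell_2$ norm exceeds $\|w_{t-1}\|_2^2/(pm)$. Let $w_t$ be the result of zeroing the heavy families and applying $A_t$. At most $pm^2$ entries are zeroed, so their $\ell_1$ norm is at most $m\sqrt p\,\|w_{t-1}\|_2$. Hence
\begin{equation}\label{eq:split}
|X_I|\le m\sqrt p\sum_{t=0}^j\Gamma^{j-t}\|w_t\|_2.
\end{equation}

Condition on $\sigma'_{i+t}$, which fixes $w_{t-1}$, and put $V=\Gamma^2\|w_{t-1}\|_2^2$. Then $\|w_t\|_2^2$ is a sum of terms $Z_J\in[0,V/p]$, one for each family $J$ that is not heavy. Each term depends on one string $\rho$. These strings have distinct indices, since they belong to at most $m^p$ consecutive blocks.

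Suppose first that the strings are independent and uniform, so that $\sum_J\E Z_J\le V$. Expand $\E(\sum_JZ_J)^p$ and sum over the last index. New values of that index contribute a factor at most $V$ in total. Values that repeat an earlier index contribute at most $p\cdot V/p$. By induction the expectation is at most $(2V)^p$. Each monomial is a nonnegative function of at most $p$ strings, so using Lemma~\ref{lem:bias} instead at most doubles it. Therefore
\[
\E\|w_t\|_2^{2p}\le(2\Gamma)^{2p}\,\E\|w_{t-1}\|_2^{2p}.
\]
The triangle inequality in $L^p$, applied to $\|w_0\|_2^2$, shows that $\|w_0\|_2$ has $L^{2p}$ norm at most $m^{j/2}a_i$. Substituting into \eqref{eq:split} and using $\sum_{t\le j}2^t\le2^{j+1}$ gives \eqref{eq:window}.
\end{proof}

\subsection{The algorithm}

Let $h$ be the least positive integer with $m^h\ge d/k$, so $m^h\le md/k$. After padding the rows with zeros, the coordinates form $g=\lceil d/m^h\rceil\le k$ blocks of level $h$. Use Lemma~\ref{lem:hit} to generate $K^*=\lceil c^{-1}\log(4g/\beta)\rceil$ seeds of level $h$ from one \emph{master seed}. Pairing blocks with seeds gives $D=gK^*$ \emph{roots}. Together with their descendants they form a forest of fixed shape, with at most $S=2DM^h$ nodes. The seed at each position in the forest is uniform. Since $M\le m^2$, we have $\log S=O(\Lambda)$.

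With $Q=\min\{N,1/\delta\}$, set
\begin{align*}
p&=m+\Big\lceil\frac{\lceil\log(4QS/\beta)\rceil}{2\eta\lfloor\log d\rfloor}\Big\rceil,
&T&=\frac{168}{\eps}\Big(4D+\log\frac{64}{\beta\delta}\Big),
&\Delta&=\frac1{100C_0pT},\\
L&=\big\lceil2m\sqrt p\,B^hd^\eta/\Delta\big\rceil,
&P&=12T(\Gamma M)^h.
\end{align*}
For $0\le\ell\le h$ and a point $z$, define the norm
\[
\|v\|_{\ell,z}=\frac1\Delta\max_{0\le i\le\ell}\ \max_{u\text{ of level }i}B^{h-i}\,|\partial_vF_u(z)|,
\]
where $u$ ranges over the forest. It is nondecreasing in $\ell$.

From now on a \emph{row} means a scaled row $v=x_j/L$, and sums over rows count multiplicity. Every row has $\|v\|_{0,z}\le1$, and the chain rule gives $\|v\|_{h,z}\le(\Gamma M)^h$. For a fixed row $v$ and fixed $z$, Lemma~\ref{lem:moment} and the choices of $L$ and $p$ give
\begin{equation}\label{eq:row}
\E\|v\|_{h,z}^{2p}\le S\,d^{-2\eta p}\le\frac{\beta}{4Q}.
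\end{equation}

Algorithm~\ref{alg:approx} calls the procedure $\cP_\tau$ of Theorem~\ref{thm:vector}, whose proof is independent of this section. We use it in dimension $D$ with $\tau=3/T$. Its output probabilities change by a factor at most $e^\eps$ when its input moves by at most $3/T$ in $\ell_\infty$. By the choice of $T$,
\begin{equation}\label{eq:noise}
\Pr\big[\|\cP_{3/T}(\mu)-\mu\|_\infty>1/4\big]\le\beta\delta/4.
\end{equation}

\begin{algorithm}[ht]
\caption{The approximately private mechanism}\label{alg:approx}
\begin{algorithmic}
\Require $x\in(\{0,1\}^d)^n$, with rows scaled by $1/L$
\State Draw the master seed, and set $z_0\gets\sum_vv$
\If{$N\le1/\delta$}
  \For{$\ell=1,\dots,h$}
    \State $\lambda_\ell(v)\gets\big\lfloor1/\max\{1,\|v\|_{\ell,z_{\ell-1}}\}\big\rfloor_{1/P}$ for every row $v$
    \State $z_\ell\gets\sum_v\lambda_\ell(v)\,v$
    \State $q_\ell\gets\sum_v\min\{1,\|v\|_{\ell,z_{\ell-1}}\}^{2p}$ \Comment{a soft count of large rows}
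  \EndFor
  \State $q\gets\min\{T,\max_\ell q_\ell\}$
\Else
  \State $z_h\gets z_0$ and $q\gets0$
\EndIf
\State $\mu_u\gets(1-q/T)F_u(z_h)$ for every root $u$
\State $\hat\mu\gets\cP_{3/T}(\mu)$
\For{each level $h$ block}
  \State Select its first root $u$ with $\hat\mu_u>1/2$ and output $L\cdot Y_u(z_h)$ on the block
  \State (output zeros if there is no such root or $Y_u(z_h)$ is undefined; discard the padding)
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Privacy}

The next two lemmas hold for every master seed. The first says that a step that is short in the level $\ell$ norm hardly changes the level $\ell+1$ norm. This gain of one level is what allows the rows to be shrunk level by level.

\begin{lemma}\label{lem:slow}
Suppose $\|w\|_{\ell,z}\le4T$. For $i\le\min\{\ell+1,h\}$ and $t\in[0,1]$, the norms $\|\cdot\|_{i,z}$ and $\|\cdot\|_{i,z+tw}$ are within a factor $\exp(\|w\|_{\ell,z}/(50pT))\le2$ of each other.
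\end{lemma}
\begin{proof}
We first show that a node $u$ of level $i\ge1$ satisfies, for all $z,v,w$,
\begin{equation}\label{eq:hess}
|\partial_v\partial_wF_u(z)|\le C_0\Delta^2B^{2(i-h)}\|v\|_{i-1,z}\|w\|_{i-1,z}.
\end{equation}
Put $U=\Delta^2B^{2(i-1-h)}\|v\|_{i-1,z}\|w\|_{i-1,z}$. In the chain rule, the terms containing two first derivatives of children total at most $C_0U$, by Lemma~\ref{lem:cube}(4). The terms containing a second derivative of a child vanish if $i=1$, and otherwise total at most $\Gamma M\cdot C_0U$ by induction. Since $1+\Gamma M\le B^2$, inequality \eqref{eq:hess} follows.

The function $t\mapsto\|v\|_{i,z+tw}$ is a maximum of finitely many $C^1$ functions, so it is Lipschitz. For $i\le\ell+1$, inequality \eqref{eq:hess} gives, almost everywhere,
\[
\Big|\frac{d}{dt}\|v\|_{i,z+tw}\Big|\le a(t)\,\|v\|_{i,z+tw},\qquad\text{where }a(t)=C_0\Delta\|w\|_{\ell,z+tw}.
\]
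Taking $v=w$ and $i=\ell$ shows $|a'|\le a^2$. As $a(0)\le1/25$, we get $a(t)\le a(0)/(1-a(0))\le2a(0)$ on $[0,1]$. Integrating the displayed inequality now bounds the ratio of the norms by $e^{2a(0)}$, as claimed.
\end{proof}

Primes denote the quantities computed on a neighbor $x'$ with the same master seed.

\begin{lemma}\label{lem:filter}
Let $N\le1/\delta$, let $x,x'$ be neighbors, and suppose $q<T$. Then $|q-q'|\le2$ and $\|z_h'-z_h\|_{h,z_h}\le4$.
\end{lemma}
\begin{proof}
Set $\lambda_0\equiv1$. We prove by induction on $\ell$ that
\begin{enumerate}
\item[(a)] $\lambda_\ell(v)\|v\|_{\ell,z_\ell}\le2$ for every row $v$ of $x$;
\item[(b)] $\|z_\ell'-z_\ell\|_{\ell,z_\ell}\le4$;
\item[(c)] $|q_\ell-q_\ell'|\le2$, if $\ell\ge1$.
\end{enumerate}
The case $\ell=0$ follows from $\|v\|_{0,z}\le1$. Let $\ell\ge1$, and abbreviate $\nu=\|\cdot\|_{\ell,z_{\ell-1}}$ and $\nu'=\|\cdot\|_{\ell,z'_{\ell-1}}$.

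(a) A row with $\lambda_\ell(v)<1$ contributes $1$ to $q_\ell<T$. So there are fewer than $T$ such rows, and the same holds for $\ell-1$. Hence
\[
z_\ell-z_{\ell-1}=\sum_v(\lambda_\ell(v)-\lambda_{\ell-1}(v))\,v
\]
has at most $2T$ nonzero terms. Each has norm at most $2$ in $\|\cdot\|_{\ell-1,z_{\ell-1}}$, by $\lambda_\ell(v)\nu(v)\le1$ and by (a) for $\ell-1$. Lemma~\ref{lem:slow} gives
\begin{equation}\label{eq:move}
\|\cdot\|_{\ell,z_\ell}\le2\nu,
\end{equation}
and (a) follows.

(b) By (b) for $\ell-1$ and Lemma~\ref{lem:slow}, the norms $\nu$ and $\nu'$ are within a factor $e^\kappa$, where $\kappa=1/(12pT)$. A row common to $x$ and $x'$ with $\nu(v)\le e^{-\kappa}$ has weight $1$ in both runs. Every other common row contributes at least $e^{-2p\kappa}\ge1/2$ to $q_\ell$, so there are at most $2T$ of them. Before rounding, the two weights of such a row are within a factor $e^\kappa$, and the first is at most $1/\nu(v)$. Thus
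\[
|\lambda_\ell'(v)-\lambda_\ell(v)|\,\nu(v)\le(e^\kappa-1)+\frac{\nu(v)}P\le\frac1{6T}+\frac1{12T}=\frac1{4T}.
\]
The row present in only one dataset has, after weighting, $\nu$-norm at most $e^\kappa\le3/2$. In total $\nu(z_\ell'-z_\ell)\le2$, and \eqref{eq:move} gives (b).

(c) The contribution of a common row to $q_\ell$ changes by a factor at most $e^{2p\kappa}=e^{1/(6T)}$. The extra row contributes at most $1$. So $|q_\ell-q_\ell'|\le1+(e^{1/(6T)}-1)T\le2$.
\end{proof}

\begin{lemma}\label{lem:privacy}
Algorithm~\ref{alg:approx} is $(\eps,\delta)$-DP. If $N\le1/\delta$, this holds for every fixed master seed.
\end{lemma}
\begin{proof}
Fix neighbors $x,x'$. Call a master seed \emph{safe} if $\|\mu-\mu'\|_\infty\le3/T$, and if for every root with $\mu_u>1/T$ the vectors $Y_u(z_h)$ and $Y_u(z_h')$ are defined and equal.

Fix a safe seed. The output is a deterministic function $\Phi_x(\hat\mu)$. If $\|\hat\mu-\mu\|_\infty\le1/4$, then every selected root has $\mu_u>1/4>1/T$, so $\Phi_x(\hat\mu)=\Phi_{x'}(\hat\mu)$. By \eqref{eq:noise} and the privacy of $\cP_{3/T}$, every event $A$ satisfies
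\[
\Pr[\Phi_x(\hat\mu)\in A]\le\Pr[\Phi_{x'}(\hat\mu)\in A]+\delta/4\le e^\eps\Pr[\Phi_{x'}(\hat\mu')\in A]+\delta/4.
\]

It remains to bound the probability of an unsafe seed. Consider the following condition, which is symmetric in $x$ and $x'$.
\begin{quote}
$(*)$ We have $|q-q'|\le2$, and for each root $u$ the function $F_u$ varies by at most $1/T$ on the segment from $z_h$ to $z_h'$.
\end{quote}
It implies safety. The bound $3/T$ is immediate from the definition of $\mu$. If $\mu_u>1/T$, then $F_u$ is positive on the whole segment, so $Y_u$ is constant there by Lemma~\ref{lem:round}.

Let $N\le1/\delta$. If $q=q'=T$, then $\mu=\mu'=0$ and the seed is safe. Otherwise we check $(*)$, and may assume $q<T$. Put $w=z_h'-z_h$. Lemmas~\ref{lem:filter} and~\ref{lem:slow} give $|q-q'|\le2$ and $\|w\|_{h,z_h+tw}\le8$ for $t\in[0,1]$. So each root has $|\partial_wF_u|\le8\Delta\le1/T$ on the segment. Hence every seed is safe.

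Let $N>1/\delta$. Now $q=q'=0$, the points $z_h,z_h'$ do not depend on the seed, and $w=z_h'-z_h$ is a row or its negative. By \eqref{eq:row} and Markov's inequality, $\int_0^1\|w\|_{h,z_h+tw}^{2p}\,dt\le1$ except with probability $\delta/4$. In that case Jensen's inequality gives $\int_0^1|\partial_wF_u(z_h+tw)|\,dt\le\Delta$ for each root, and $(*)$ holds. Averaging over the seed finishes the proof.
\end{proof}

\subsection{Time and randomness complexity}

\begin{lemma}\label{lem:complexity}
Algorithm~\ref{alg:approx} uses $O(\Lambda)$ random bits and time $\poly(n,d,\Lambda,\log\frac1\eps)$ in expectation.
\end{lemma}
\begin{proof}
We have $h=O(\log d)$, $p=O(\Lambda/\log d)$ and $K^*=O(\log(d/\beta))$. The master seed therefore has $O(ph+K^*)=O(\Lambda)$ bits. The only other randomness is used by $\cP_{3/T}$, which needs
\[
\log D+O(1)\le\log k+\log\log(d/\beta)+O(1)=O(\Lambda)
\]
bits in expectation.

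All arithmetic is exact. The forest has $\poly(d,\Lambda)$ nodes. Each $z_\ell$ has entries in $[0,n]$ with denominator $LP$, so bit lengths do not accumulate from one iteration of the loop to the next. In one evaluation of the confidences and their directional derivatives, each level multiplies bit lengths by a constant, by Lemma~\ref{lem:cube}. The total factor is $2^{O(h)}=\poly(d)$. The numbers $q_\ell$ are sums of $n$ powers with exponent $2p$. Thus $\mu$ and the roundings are computed in polynomial time, and $\cP_{3/T}$ takes expected polynomial time.
\end{proof}

\subsection{Accuracy}

\begin{lemma}\label{lem:accuracy}
On datasets of at most $N$ rows, Algorithm~\ref{alg:approx} is $(L/3,\beta)$-accurate, and
$L=O(d^{2\eta}\Lambda^{5/2}\sqrt{dk}/\eps)$.
\end{lemma}
\begin{proof}
Each of the following events fails with probability at most $\beta/4$.
\begin{enumerate}
\item $z_h=z_0$ and $q\le1$. This is automatic if $N>1/\delta$. Otherwise $Q=N$, and \eqref{eq:row} with Markov's inequality gives $\sum_v\|v\|_{h,z_0}^{2p}<1$ except with probability $\beta/4$. Then, by induction on $\ell$, all weights are $1$, $z_\ell=z_0$ and $q_\ell<1$.
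\item Every level $h$ block has a root with $F_u(z_0)=1$. By Lemmas~\ref{lem:round} and~\ref{lem:hit}, the failure probability is at most $g2^{-cK^*}\le\beta/4$.
\item $\|\hat\mu-\mu\|_\infty\le1/4$, by \eqref{eq:noise}.
\end{enumerate}
When all three hold, each block has a root with $\hat\mu_u\ge3/4-1/T>1/2$. The selected root has $F_u(z_0)\ge\mu_u>1/4$. By Lemma~\ref{lem:round}, the output is within $L/3$ of $Lz_0=\Sum(x)$ in every coordinate.

Finally, $B^h\le(md/k)^{1/2+\eta}$, $p=O(\Lambda)$ and $T=O(k\Lambda/\eps)$, so
\[
L=O\big(p^{3/2}\,T\,d^\eta\,(d/k)^{1/2+\eta}\big)=O\big(d^{2\eta}\Lambda^{5/2}\sqrt{dk}/\eps\big).\qedhere
\]
\end{proof}

\section{Pure differential privacy}\label{sec:pure}

We prove the version for arbitrary vectors that was used above. Theorem~\ref{thm:pure} is the case $D=d$, $\tau=1$, $f=\Sum(x)$ and $r=\lceil\log(16/\beta)\rceil$.

\begin{theorem}\label{thm:vector}
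For $D\ge1$ and rational $\eps,\tau>0$, there is a randomized algorithm $\cP_\tau:\Q^D\to\Q^D$ that runs in expected polynomial time and uses at most $\log D+O(1)$ bits in expectation. If $\|f-f'\|_\infty\le\tau$, the probabilities of any output on $f$ and on $f'$ are within a factor $e^\eps$. For every integer $r\ge0$,
\[
\Pr\Big[\|\cP_\tau(f)-f\|_\infty>\frac{14\tau(4D+r)}{\eps}\Big]\le16\cdot2^{-r}.
\]
\end{theorem}
\begin{proof}
The three assertions are Lemmas~\ref{lem:purecost}, \ref{lem:purepriv} and~\ref{lem:pureacc}.
\end{proof}

\subsection{The algorithm}

We follow \cite{GKKM} in running the exponential mechanism \cite{MT} over candidates whose number is controlled at every scale. We also follow them in favoring grids that have few coordinates near their walls. Diagonally shifted grids were used earlier in \cite{SZ,HK,Ghe}. The change is that we do not build a partition. All shifts compete, and crowding near the walls is charged directly in the score.

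Let $s=8D$. For $\omega\in\{0,\dots,s-1\}$, the \emph{candidates of shift $\omega$} are the points of $(\omega+s\Z)^D$, and the \emph{walls} of $\omega$ are the numbers in $\omega+s/2+s\Z$. For $z\in\R^D$, let $b_1\le\dots\le b_D$ be the sorted distances from the coordinates of $z$ to these walls. The \emph{crowding} of $\omega$ and the \emph{score} of a candidate $y$ of shift $\omega$ are
\[
c_\omega(z)=\max\Big\{0,\ \max_{j}(j-b_j)\Big\},\qquad
\phi_y(z)=\max\{c_\omega(z),\ \|z-y\|_\infty-s/2\}.
\]
Let $W$ equal $8^{-r}$ at each integer $r\ge0$ and be linear in between.

\begin{algorithm}[ht]
\caption{The procedure $\cP_\tau$}
\begin{algorithmic}
\Require $f\in\Q^D$
\State $z\gets\eps f/(14\tau)$
\State Sample a candidate $y$ with probability $W(\phi_y(z))/Z$, where $Z=\sum_yW(\phi_y(z))$
\State \Return $14\tau y/\eps$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:count}
At least $s/2$ candidates have score $0$. For each integer $r\ge0$, at most $s4^r$ have score at most $r$. Consequently $s/2\le Z\le9s$ and $\Pr[\phi_y>r]\le16\cdot2^{-r}$.
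\end{lemma}
\begin{proof}
Place the coordinates of $z$ on the circle $\R/s\Z$, where each shift has a single wall, at an integer. If $c_\omega>0$, then for some $j\in\{1,\dots,D\}$ the open arc of radius $j$ about that wall contains at least $j$ coordinates. Scan these arcs by decreasing radius, and keep each one that is disjoint from those already kept. The kept radii sum to at most $D$. The center of every arc is at distance less than $2j$ from the center of some kept arc of radius $j$. So at most $4D=s/2$ shifts have $c_\omega>0$. For each other shift, a nearest candidate has score $0$.

For the upper bound, fix $\omega$ with $c_\omega\le r$. Suppose $r<s/2$. A coordinate has two grid values within $s/2+r$ if it is within $r$ of a wall, and one otherwise. If $j\ge1$ coordinates are within $r$ of a wall, then $j-r\le j-b_j\le r$. This leaves at most $2^{2r}$ candidates. If $r\ge s/2$, each coordinate has at most $2+2r/s\le6r/s\le2^{6r/s}$ grid values, and $2^{6rD/s}\le4^r$.

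The total weight of scores above $r$ is therefore at most $\sum_{j\ge r}s4^{j+1}8^{-j}=8s2^{-r}$. The remaining claims follow.
\end{proof}

\subsection{Privacy}

\begin{lemma}\label{lem:purepriv}
If $\|f-f'\|_\infty\le\tau$, the probabilities of any output on $f$ and $f'$ are within a factor $e^\eps$.
\end{lemma}
\begin{proof}
Order statistics are $1$-Lipschitz in $\ell_\infty$, and hence so is each score. Also $|W'|\le7W$. Since $z$ moves by at most $\eps/14$, each weight changes by a factor at most $e^{\eps/2}$, and so does $Z$.
\end{proof}

\subsection{Time and randomness complexity}

\begin{lemma}\label{lem:purecost}
The candidate $y$ can be sampled exactly in expected polynomial time with at most $\log D+O(1)$ expected bits.
\end{lemma}
\begin{proof}
By convexity $W(t)\ge8^{-t}$. Lemma~\ref{lem:count} then bounds the entropy:
\[
H(y)\le\log Z+3\,\E\phi_y\le\log D+O(1).
\]

Call $\{y:\lceil\phi_y\rceil=r\}$ \emph{shell $r$}, and call a product of intervals of grid values a \emph{box}. For a fixed shift, $\{y:\phi_y\le t\}$ is a box, possibly empty. It changes at most $2D+1$ times as $t$ ranges over $(r-1,r]$. The difference of two nested boxes splits into at most $2D$ boxes, according to the first coordinate that leaves the smaller one. So in time polynomial in $r$ and the input length, we can partition shell $r$ into $\poly(D)$ boxes of constant score and compute their rational weights.

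We first sample the shell. Let $\pi_r=\Pr[\phi_y\le r]$. By Lemma~\ref{lem:count}, the first $t+O(1)$ shells determine $\pi_0,\dots,\pi_t$ to within $2^{-t}$. In round $t$, compute these approximations and reveal the $t$-th bit of a uniform $U\in[0,1]$. Stop when they determine the least $r$ with $U<\pi_r$. Since $1-\pi_t=O(2^{-t})$, continuing requires $U$ to be within $O(2^{-t})$ of one of $\pi_0,\dots,\pi_t$. This has probability $O(t2^{-t})$. So this stage takes $O(1)$ bits and polynomial time in expectation.

Next choose a box in the shell by Lemma~\ref{lem:KY}. Finally, if the box has $J$ points, reveal bits of a fresh uniform $U$ until $\lfloor JU\rfloor$ is determined, and output the point with that index. More than $t$ bits are needed with probability at most $J2^{-t}$, so this takes $\log J+O(1)$ expected bits. By the chain rule for entropy, the last two stages use at most $H(y)+O(1)$ expected bits. Their expected time is polynomial because $r$ has an exponential tail.
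\end{proof}

\subsection{Accuracy}

\begin{lemma}\label{lem:pureacc}
Except with probability $16\cdot2^{-r}$, we have $\|\cP_\tau(f)-f\|_\infty\le14\tau(4D+r)/\eps$.
\end{lemma}
\begin{proof}
If $\phi_y\le r$, then $\|y-z\|_\infty\le4D+r$. Apply Lemma~\ref{lem:count} and rescale.
\end{proof}

\appendix
\section{Constructing smooth spherical cubes}\label{app:cube}

\begin{proof}[Proof of Lemma~\ref{lem:cube}]
Fix $C^2$ piecewise polynomial functions $\theta,\zeta:\R\to[0,1]$ with rational coefficients and breakpoints, as follows. The function $\theta$ is $0$ up to $2/3$ and $1$ from $3/4$ on. The function $\zeta$ is even, equals $1$ on $[-1/4,1/4]$, and vanishes outside $(-1/3,1/3)$. Let $\psi$ be the $1$-periodic function equal to $\zeta(t)t^2+1-\zeta(t)$ on $[-1/2,1/2]$. It is even and $C^2$. It is at least $t^2$ on that interval, with equality for $|t|\le1/4$.

Define $r>0$ by $r^2=M/(32\lceil\log4M\rceil)$. Let $V$ be the volume of the Euclidean ball of radius $r$ in $\R^M$, and let $J=\lceil1/(12V)\rceil$. Given centers $c_1,\dots,c_J\in\R^M/\Z^M$, put
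\[
w(t)=\Big(\frac{2}{1+r^{-2}\sum_i\psi(t_i)}\Big)^{2M},\qquad
\pi_a(z)=\frac{w(z-c_a)}{\sum_{a'}w(z-c_{a'})}.
\]
The labels are the points $y\in c_a+\Z^M$, and
\[
G_y(z)=\theta(\pi_a(z))\prod_i\zeta(z_i-y_i),\qquad G=\sum_yG_y.
\]
At most one $\pi_a$ is at least $2/3$, so the supports are disjoint. (If two centers coincide, their functions vanish.) Property 1 is clear. Since $|\partial_i\ln w|\le2M\|\psi'\|_\infty/r^2$ and $|\partial_i\pi_a|\le2\sup|\partial_i\ln w|$, we have $|\partial_iG|\le\Gamma_0$ for an integer $\Gamma_0=O(\log M)$.

For now let the centers be independent and uniform. Then so are the offsets $t_a=z-c_a$, which we represent in $[-1/2,1/2)^M$. Negating coordinate $i$ of every offset preserves their distribution, negates $\partial_iG$, and preserves $\partial_jG$ for $j\ne i$. Hence the matrix $\E[\nabla G\,\nabla G^{\mathsf T}]$ is diagonal, with entries at most $\Gamma_0^2$.

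Let $E_a$ be the event that
\[
\|t_a\|_2<r,\qquad\|t_a\|_\infty<1/4,\qquad\sum_{a'\ne a}w(t_{a'})<1/3.
\]
On $E_a$ we have $w(t_a)\ge1$, so $\pi_a>3/4$ and $G(z)=1$. The events $E_a$ are disjoint.

The part of the ball where a given coordinate is at least $1/4$ is empty or lies in a ball of radius $\sqrt{r^2-1/16}$. Its volume is at most $e^{-M/(32r^2)}V\le V/(4M)$. So the first two conditions of $E_a$ hold with probability at least $V/2$. For the third, the inequality $1+u^2\ge2u$ gives $w(t)\le(r/\|t\|_2)^{2M}$ on the fundamental cube. Thus
\[
\E\min\{1,w(t_{a'})\}\le V\int_0^\infty\min\{1,u^{-2}\}\,du=2V.
\]
By Markov's inequality, the third condition fails with probability at most $6(J-1)V\le1/2$. It is independent of the first two. Hence $\Pr[\bigcup_aE_a]\ge JV/4\ge1/48$.

Now draw the centers from $2^{-j}\Z^M/\Z^M$ instead, and let $\rho$ consist of their $b=jJM$ bits. The tuple of offsets is uniform on a translate of a grid in a compact torus. Averages of a continuous function over such translates converge to its integral as $j\to\infty$, uniformly in the translate and hence in $z$. Apply this to each product $\partial_iG\,\partial_{i'}G$. Apply it also to a continuous function that lies below the indicator of the open set $\bigcup_aE_a$ and has integral greater than $1/49$. For large $j$ we obtain properties 2 and 3, with $\Gamma=\Gamma_0+1$.

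There are finitely many functions $G_\rho$, each periodic and $C^2$, which gives property 4. For fixed $M$, evaluation consists of reducing modulo $1$ and performing a bounded number of rational operations and comparisons. This gives the last assertion.
\end{proof}

\section{When the dependence on $\delta$ is necessary}

The following adapts the passage from mechanisms to roundings in \cite{CSV} and the volume argument of \cite{VDPRV}.

\begin{theorem}\label{thm:lower}
Let $\eps\le1$, $t=\lceil1/\eps\rceil$ and $\alpha\ge t$. Let $\cM$ be $(\eps,\delta)$-DP, and $(\alpha,1/4)$-accurate on datasets of at most $N$ rows. Suppose either that $N=\infty$, or that $N\ge(d+1)t$ and the distribution of $\cM(x)$ depends only on $\Sum(x)$. Then
\[
4R(\cM)+5\ge\min\Big\{\log\frac1{t\delta},\ \frac{dt}{3\alpha}\Big\}.
\]
\end{theorem}
\begin{proof}
Put $\gamma=2^{-4R(\cM)}$. We may assume $t\delta\le\gamma/32$, since otherwise we are done. By Markov's inequality, each dataset $x$ of at most $N$ rows has an accurate run that reads at most $4R(\cM)$ bits. Its output $f(x)$ has probability at least $\gamma$. If $x'$ is within $t$ insertions of $x$, group privacy gives
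\[
\Pr[\cM(x)=f(x')]\ge e^{-2}\gamma-t\delta\ge\gamma/10.
\]
So $f$ takes at most $10/\gamma$ values on these $x'$.

Let $\mathcal U=\{0,\dots,t\}^d$. If $a:\Z^d\to[0,\infty)$ is supported in a cube of side $2\alpha$, then
\begin{equation}\label{eq:dilate}
\sum_s\max_{u\in\mathcal U}a(s+u)\ge\Big(1+\frac t{2\alpha+1}\Big)^d\sum_sa(s)\ge2^{dt/(3\alpha)}\sum_sa(s).
\end{equation}
Indeed, in one dimension the left side is at least $\sum a+t\max a$, and we can apply this to one coordinate at a time.

Suppose $\cM$ depends only on the sum, and regard $f$ as a function of the sum. Apply \eqref{eq:dilate} to the indicator of each level set of $f$ in $\{t+1,\dots,(d+1)t\}^d$, and add the results. Every $u\in\mathcal U$ is a sum of $t$ rows, so
\[
(10/\gamma)\,((d+1)t)^d\ge2^{dt/(3\alpha)}(dt)^d.
\]
As $10(1+1/d)^d<32$, the claim follows.

Suppose instead that $N=\infty$. Keep all datasets in sorted order. Let $x$ contain each of the $2^d$ possible rows with an independent multiplicity, uniform in $\{1,\dots,H\}$. Put $a_y(s)=\Pr[f(x)=y,\ \Sum(x)=s]$. For each $u\in\mathcal U$, let $x_u$ arise from $x$ by inserting $t$ fixed rows with sum $u$. The distributions of $x_u$ and $x$ are within $t/H$ in total variation. Therefore
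\begin{align*}
\frac{10}\gamma&\ge\sum_{y,s}\Pr[\Sum(x)=s\text{ and }f(x_u)=y\text{ for some }u]\\
&\ge\sum_{y,s}\max_u\Pr[\Sum(x_u)=s+u,\ f(x_u)=y]
\ \ge\ \sum_{y,s}\max_ua_y(s+u)-\frac{2t|\mathcal U|}H.
\end{align*}
By \eqref{eq:dilate}, the last sum is at least $2^{dt/(3\alpha)}$. Let $H\to\infty$.
\end{proof}

\begin{thebibliography}{TCKMS22}\small
\bibitem[AGHP92]{AGHP} N. Alon, O. Goldreich, J. H{\aa}stad, R. Peralta. Simple constructions of almost $k$-wise independent random variables. \emph{Random Structures \& Algorithms}, 1992.
\bibitem[AKS87]{AKS} M. Ajtai, J. Koml\'os, E. Szemer\'edi. Deterministic simulation in LOGSPACE. \emph{STOC}, 1987.
\bibitem[BHS23]{BHS} G. Brown, S. Hopkins, A. Smith. Fast, sample-efficient, affine-invariant private mean and covariance estimation for subgaussian distributions. \emph{COLT}, 2023.
\bibitem[CSV25]{CSV} C. Canonne, F. Su, S. Vadhan. The randomness complexity of differential privacy. \emph{ITCS}, 2025.
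\bibitem[DHK23]{DHK} J. Duchi, S. Haque, R. Kuditipudi. A fast algorithm for adaptive private mean estimation. arXiv:2301.07078.
\bibitem[DK22]{DK} Y. Dagan, G. Kur. A bounded-noise mechanism for differential privacy. \emph{COLT}, 2022.
\bibitem[DL09]{DL} C. Dwork, J. Lei. Differential privacy and robust statistics. \emph{STOC}, 2009.
\bibitem[DMNS06]{DMNS} C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. \emph{TCC}, 2006.
\bibitem[Ghe25]{Ghe} S. Ghentiyala. Efficient derandomization of differentially private counting queries. arXiv:2510.16959.
\bibitem[GKKM26]{GKKM} S. Ghentiyala, P. Kamath, R. Kumar, P. Manurangsi. Overcoming the randomness-utility trade-off in answering differentially private linear queries. arXiv:2609.02880.
\bibitem[GL20]{GL} S. Garfinkel, P. Leclerc. Randomness concerns when deploying differential privacy. \emph{WPES}, 2020.
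\bibitem[HIKLY24]{HIKLY} M. Hopkins, R. Impagliazzo, D. Kane, S. Liu, C. Ye. Replicability in high dimensional statistics. arXiv:2406.02628.
\bibitem[HK18]{HK} W. Hoza, A. Klivans. Preserving randomness for adaptive algorithms. \emph{RANDOM}, 2018.
\bibitem[HT10]{HT} M. Hardt, K. Talwar. On the geometry of differential privacy. \emph{STOC}, 2010.
\bibitem[INW94]{INW} R. Impagliazzo, N. Nisan, A. Wigderson. Pseudorandomness for network algorithms. \emph{STOC}, 1994.
\bibitem[KORW08]{KORW} G. Kindler, R. O'Donnell, A. Rao, A. Wigderson. Spherical cubes and rounding in high dimensions. \emph{FOCS}, 2008.
\bibitem[KP26]{KP} N. Kalinin, R. Pagh. Dithered Gaussian mechanism for randomness-efficient differential privacy. arXiv:2607.06320.
\bibitem[KY76]{KY} D. Knuth, A. Yao. The complexity of nonuniform random number generation. In \emph{Algorithms and Complexity}, 1976.
\bibitem[Mon90]{Mon} S. Montgomery-Smith. The distribution of Rademacher sums. \emph{Proc. AMS}, 1990.
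\bibitem[MT07]{MT} F. McSherry, K. Talwar. Mechanism design via differential privacy. \emph{FOCS}, 2007.
\bibitem[NN93]{NN93} J. Naor, M. Naor. Small-bias probability spaces: efficient constructions and applications. \emph{SIAM J. Comput.}, 1993.
\bibitem[NN94]{NN94} Y. Nesterov, A. Nemirovskii. \emph{Interior-Point Polynomial Algorithms in Convex Programming}. SIAM, 1994.
\bibitem[NR23]{NR} A. Naor, O. Regev. An integer parallelotope with small surface area. \emph{J. Funct. Anal.}, 2023.
\bibitem[SU16]{SU} T. Steinke, J. Ullman. Between pure and approximate differential privacy. \emph{J. Privacy and Confidentiality}, 2016.
\bibitem[SZ99]{SZ} M. Saks, S. Zhou. $\mathrm{BP_HSPACE}(S)\subseteq\mathrm{DSPACE}(S^{3/2})$. \emph{JCSS}, 1999.
\bibitem[TCKMS22]{TCKMS} E. Tsfadia, E. Cohen, H. Kaplan, Y. Mansour, U. Stemmer. FriendlyCore: practical differentially private aggregation. \emph{ICML}, 2022.
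\bibitem[Vad12]{Vad} S. Vadhan. Pseudorandomness. \emph{Foundations and Trends in Theoretical Computer Science}, 2012.
\bibitem[VDPRV23]{VDPRV} J. Vander Woude, P. Dixon, A. Pavan, J. Radcliffe, N. V. Vinodchandran. Geometry of rounding: near optimal bounds and a new neighborhood Sperner's lemma. arXiv:2304.04837.
\end{thebibliography}

\end{document}
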